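# Ankle-Deep Without Rounding: Two Transformer Layers Count Any Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Cadilhac and Chiang proved that a transformer that rounds to fixed precision (except inside attention) needs $k$ layers to recognize $L_k$, the language of strings with $k$ alternating blocks. How far can the assumption on precision be relaxed? First, we show that it cannot be dropped. For every $k$, a real-valued softmax transformer with two layers recognizes $L_k$ at all lengths with inverse-polynomial margin. It uses future masking and ReLU feed-forward networks, with no positional encodings or layer normalization, and its width depends on $k$. Second, three such layers recognize every $\mathcal R$-trivial language, hence every piecewise testable language. For the $\mathcal R$-trivial languages, three is optimal at inverse-polynomial margin. Finally, we locate the threshold in the rounded model. With $k\ge2$ layers, $p\ge3$ bits and unrestricted width, $L_{k+1}$ can be recognized up to length $2^{\Theta(kp)}$ and no further. So on strings of length at most $N$, these languages separate all depths at $o(\log N)$ bits, while two layers recognize each of them at $O(\log N)$ bits.

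## 1 Introduction

Some tasks appear to need one transformer layer per step. To check that a string lies in $a^+b^+a^+\cdots$, one finds the first $b$, then the first $a$ after it, and so on. Yang et al. (2025) turned this intuition into a theorem. Their fixed-precision transformers are equivalent, layer for layer, to the programming language C-RASP, and need depth exactly $k$ for the language $L_k$ of strings with $k$ blocks. A variant $E_k$ with a neutral letter remains hard under several positional encodings. In their experiments, trained transformers follow the predicted depths closely.

Is this a property of attention, or of rounding? We show that the lower bound depends on rounding: **without rounding, two layers recognize $L_k$ and $E_k$ for every $k$** (Theorem 4.1). The construction uses future-masked softmax heads and ReLU networks with one hidden layer, and no positional encodings or layer normalization. For each $k$, one set of parameters works at all lengths. The attention scores are bounded, and the output is at least $n^{-O(1)}$ away from zero on inputs of length $n$.

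The same method removes much more general sequential dependencies. **Three unrounded layers simulate any automaton whose only cycles are self-loops**, however many states it has (Theorem 4.4). Two layers cannot do so with inverse-polynomial margin (Theorem 4.6).

We then determine, up to a constant factor, how much precision the hierarchy tolerates. In the model of Yang et al., on strings of length at most $N$, **the languages $L_k$ separate all depths at $o(\log N)$ bits and any width, but need only two layers at $O(\log N)$ bits** (Section 5).

| | arithmetic | position-wise maps | depth needed for $L_k$, $k\ge2$ |
|---|---|---|---|
| Yang et al. (2025) | $O(1)$ bits | arbitrary | $k$ |
| **Theorem 5.1** | $o(\log N)$ bits, any width | arbitrary | $k$ |
| **Theorem 5.3** | $O(k\log N)$ bits | arbitrary | **2** |
| **Theorem 4.1** | exact | affine and ReLU | **2** |

The closest earlier constructions use depth that grows with the automaton or formula. Liu et al. (2023) simulate solvable automata with depth depending on the number of states and parameters depending on the length. Li and Cotterell (2025) recognize the $\mathcal R$-trivial languages by adding layers for each nested temporal operator. Henry et al. (2026) use $\Theta(k)$ layers to detect $k$ blocks. A head that attends to the previous symbol would make $L_k$ easy, but it needs a positional bias or scores that grow with the length, and it does not address $E_k$.

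Other work studies different problems. Sälzer et al. (2025) show that transformers decide polynomial inequalities between symbol counts, which are properties insensitive to order. Dooley et al. (2026) bound the VC dimension of real-valued transformers, and Chakrabarti et al. (2026) prove precision thresholds for one layer. The depth lower bounds of Chen et al. (2024) concern composition tasks that grow with the length, and are unaffected by our results.

Our proofs borrow several ideas. Counting distinct values through power sums goes back to Prony, and is used for data streams by Ganguly and Majumder (2006). Lemma 4.3 is a triangularity argument in the style of Frankl (1982). Extracting polynomials from a fixed nonlinearity by finite differences follows Leshno et al. (1993). Obtaining $1/(i+1)$ by attending to the first token follows Kazemnejad et al. (2023).

## 2 Preliminaries

We write $[i,j]$ for $\{i,\dots,j\}$ and $[n]$ for $[1,n]$. The expression $\mathbb I[\cdot]$ is $1$ if its argument is true and $0$ otherwise. A string $w\in\Sigma^n$ occupies positions $1,\dots,n$, and position $0$ holds $w_0=\texttt{<BOS>}$. Let $\Gamma=\Sigma\cup\{\texttt{<BOS>}\}$.

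### 2.1 Transformers

**Definition 2.1.** An *exact transformer* starts from embeddings $\mathbf h_i^{(0)}=E(w_i)\in\mathbb R^d$. A *head* is given by affine maps $Q,K,V$, and its output at position $i$ is
$$\frac{\sum_{j=0}^i \exp(Q\mathbf h_i\cdot K\mathbf h_j)\,V\mathbf h_j}{\sum_{j=0}^i \exp(Q\mathbf h_i\cdot K\mathbf h_j)}.$$
A *layer* adds the outputs of finitely many heads to $\mathbf h_i$. It then adds the output of a position-wise ReLU network with one hidden layer. The *depth* is the number of layers. The output $T(w)$ is a real affine function of the final activation at position $n$.

We say that $T$ *recognizes* $L$ if $T(w)>0$ exactly when $w\in L$. It has *inverse-polynomial margin* if there are $c,C>0$ with $|T(w)|\ge c(|w|+1)^{-C}$ for all $w$.

Heads output convex combinations, so all activations and scores are bounded independently of the input. Each layer is therefore Lipschitz in the maximum norm, uniformly in $n$. In particular, a transformer with inverse-polynomial margin tolerates sufficiently small inverse-polynomial errors in every activation.

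**Definition 2.2** (after Yang et al., 2025). A *$p$-bit transformer* has activations in $\mathbb F^d$, where
$$\mathbb F=\{m2^{-s}: m\in\mathbb Z,\ -2^{p-1}\le m<2^{p-1}\}$$
for some $s\in[0,p]$. The function $\operatorname{round}$ rounds down to $\mathbb F$, saturating at both ends. The maps $Q,K,V$ are arbitrary functions $\mathbb F^d\to\mathbb F^d$, and a head outputs
$$\operatorname{round}\left(\frac{\sum_{j=0}^i \operatorname{round}\big(\exp(Q\mathbf h_i\cdot K\mathbf h_j)\,V\mathbf h_j\big)}{\sum_{j=0}^i \operatorname{round}\big(\exp(Q\mathbf h_i\cdot K\mathbf h_j)\big)}\right).$$
If the denominator is zero, it outputs the rounded average of the values. A layer adds the head outputs to $\mathbf h_i$ and applies an arbitrary position-wise function. The output function is also arbitrary.

Yang et al. use one head per layer. So do our $p$-bit constructions, while our $p$-bit lower bound allows any number of heads.

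### 2.2 Parikh vectors

The *Parikh vector* $x_j\in\mathbb N^\Sigma$ counts the symbols of $w_1\cdots w_j$, and $[x_j]_\sigma$ is its $\sigma$-coordinate. For $j\ge1$, let $u_j=x_j-x_{j-1}$ be the one-hot vector of $w_j$. Set $x_0=u_0=0$.

### 2.3 Piecewise testable and $\mathcal R$-trivial languages

For $k\ge1$, let $L_k=a^+b^+a^+\cdots$, with $k$ factors called *blocks*. Let $E_k$ consist of the strings over $\{a,b,e\}$ that lie in $L_k$ once every $e$ is deleted.

A language is *$k$-piecewise testable* if membership depends only on the set of subsequences of length at most $k$. The language $L_k$ is $k$-piecewise testable (Yang et al., 2025), and therefore so is $E_k$.

A deterministic finite automaton is *partially ordered* if it can never return to a state after leaving it. Such automata recognize exactly the *$\mathcal R$-trivial* languages (Brzozowski and Fich, 1980). These include the piecewise testable languages, since the set of short subsequences seen so far can only grow.

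## 3 Polynomial Tests

Our exact constructions all use the following primitive.

**Definition 3.1.** A *polynomial test* is given by a polynomial $P$ with integer coefficients in $r\ge1$ groups of $2|\Sigma|$ variables. It holds at position $i$ of $w$ if
$$P\big((x_{j_1},u_{j_1}),\dots,(x_{j_r},u_{j_r})\big)\ne0\quad\text{for some } j_1,\dots,j_r\in[0,i].$$
The positions need not be distinct or ordered. A *test formula* is a Boolean combination of polynomial tests and predicates $Q_\sigma$, where $Q_\sigma$ holds at $i$ if $w_i=\sigma$. We write $w,i\models\phi$ if $\phi$ holds at $i$.

Neither the degree of $P$ nor the number of quantified positions costs any depth.

**Theorem 3.2.** For any finite set of test formulas, there are $\gamma>0$, an integer $C\ge1$, and an exact transformer of depth $2$ with the following property. At every position $i$ of every string $w$, its final activation contains
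$$\delta_i=\frac{\gamma}{(i+1)(i+2)\cdots(i+C)}$$
and, for each formula $\phi$ in the set, $\delta_i\,\mathbb I[w,i\models\phi]$.

*Proof.* See Appendix A. ∎

## 4 Depth Collapse

### 4.1 Intuition and example

Take $w=aabbabaab$, and at each $b$ write down the number of $a$'s so far. This gives $2,2,3,5$. There are three distinct values because there are three blocks of $b$'s.

A list $y_1,y_2,\dots$ has at least $r$ distinct values exactly when
$$\sum_{j_1,\dots,j_r}\ \prod_{s<t}(y_{j_s}-y_{j_t})^2>0.$$
On expanding the product, the left side becomes a polynomial in the power sums $\sum_j y_j^l$. So one round of summation computes the $y_j$, and a second round computes enough to count the blocks, up to any fixed bound. The block boundaries are never located.

C-RASP cannot do this, because it turns counts into truth values before summing again. An exact transformer can pass the counts on, in normalized form. The difficulty is that its ReLU networks cannot multiply. Appendix A obtains the products from the softmax denominators of the same two layers that do the summing.

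### 4.2 Alternating blocks

**Theorem 4.1.** For every $k\ge1$, each of $L_k$ and $E_k$ is recognized by an exact transformer of depth $2$ with inverse-polynomial margin. For $k\ge2$, neither is recognized at depth $1$.

*Proof.* It suffices to construct a transformer for $E_k$. After deleting the $e$'s, let $\alpha$ be the number of blocks of $a$'s and $\beta$ the number of blocks of $b$'s. Let $\beta^+$ be the number of blocks of $b$'s that are preceded by an $a$. Then
$$w\in E_k\iff \alpha=\lceil k/2\rceil\ \text{ and }\ \beta=\beta^+=\lfloor k/2\rfloor.$$

Two $b$'s lie in the same block exactly when they are preceded by equally many $a$'s. So, for $r\ge1$, the condition $\beta\ge r$ is the polynomial test
$$\prod_{t=1}^r[u_{j_t}]_b\ \prod_{s<t}\big([x_{j_s}]_a-[x_{j_t}]_a\big)\ne0.$$
Multiplying by $\prod_t[x_{j_t}]_a$ gives a test for $\beta^+\ge r$. Exchanging $a$ and $b$ in the displayed test gives one for $\alpha\ge r$. Hence a test formula $\phi$ defines $E_k$. Apply Theorem 3.2 and output $2\delta_n\mathbb I[w,n\models\phi]-\delta_n$, which is $\pm\delta_n$.

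At depth $1$, the output depends only on the Parikh vector and the last symbol. For $k\ge2$, some string of $L_k$ ends in $aabb$ or $bbaa$. Swapping the middle two of these four symbols preserves the output but produces $k+2$ blocks. ∎

Because attention is future-masked, the transformer classifies every prefix correctly. It therefore also solves the next-token prediction problem used in the experiments of Yang et al.

### 4.3 Pivots

Fix a partially ordered automaton with $q$ states. Let $\mathbf m(x)\in\mathbb R^M$ list all monomials of degree at most $q$ in $x\in\mathbb R^\Sigma$, so that $M=\binom{q+|\Sigma|}{q}$.

**Definition 4.2.** Let $\rho_i$ be the dimension of the span of $\mathbf m(x_0),\dots,\mathbf m(x_i)$. A position $i\ge1$ is a *pivot* if $\rho_i>\rho_{i-1}$. We write $\operatorname{piv}(w)$ for the string of symbols at the pivots.

Since $\rho_0=1$ and $\rho_i\le M$, there are fewer than $M$ pivots. A position can tell whether it is a pivot without knowing the state of the automaton. Nevertheless, the pivots determine that state.

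**Lemma 4.3** (Pivot Lemma). The automaton changes state only at pivots. Consequently, $w$ and $\operatorname{piv}(w)$ lead to the same state.

*Proof.* Let $i_1<\dots<i_t$ be the positions of the first $t$ state changes, so $t<q$. Put $i_0=0$ and $\sigma_s=w_{i_s}$.

The symbol $\sigma_s$ does not occur strictly between $i_{s-1}$ and $i_s$, since it would have caused an earlier change. So $[x_j]_{\sigma_s}$ equals a constant $c_s$ for $i_{s-1}\le j<i_s$, and exceeds $c_s$ for $j\ge i_s$. The polynomial
$$f(x)=\prod_{s=1}^t\big([x]_{\sigma_s}-c_s\big)$$
therefore vanishes at $x_0,\dots,x_{i_t-1}$ but not at $x_{i_t}$. As $f(x)$ is a linear function of $\mathbf m(x)$, the vector $\mathbf m(x_{i_t})$ lies outside the span of its predecessors. Thus $i_t$ is a pivot.

Deleting the non-pivots therefore deletes only self-loops from the run. ∎

**Theorem 4.4.** Every $\mathcal R$-trivial language is recognized by an exact transformer of depth $3$ with inverse-polynomial margin.

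*Proof.* The condition $\rho_i\ge r$ is the polynomial test given by the Gram determinant
$$\det\big(\mathbf m(x_{j_s})\cdot\mathbf m(x_{j_t})\big)_{s,t\in[r]}.$$
Replacing each $x_j$ by $x_j-u_j$ gives a test that, at positions $i\ge1$, expresses $\rho_{i-1}\ge r$. So for $1\le r<M$ and $\sigma\in\Sigma$, the test formula
$$\phi_{r,\sigma}=Q_\sigma\wedge(\rho_i\ge r+1)\wedge\neg(\rho_{i-1}\ge r+1)$$
says that $i$ is the $r$-th pivot and carries $\sigma$. Use Theorem 3.2 to compute all of these in two layers. By Lemma A.1(b), the first layer can also compute $\delta'_i=\delta_i/(i+C+1)$.

The third layer uses uniform attention to compute
$$y_{r,\sigma}=\frac1{n+1}\sum_{j=0}^n\delta_j\,\mathbb I[w,j\models\phi_{r,\sigma}].$$
Since $\delta_j$ decreases with $j$, this is at least $\delta'_n$ if the $r$-th symbol of $\operatorname{piv}(w)$ exists and is $\sigma$. Otherwise it is $0$.

For each string $v$ with $|v|<M$, include the hidden unit
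$$U_v=\operatorname{ReLU}\Big(\delta'_n-\sum_{(r,\sigma):\ r>|v|\text{ or }\sigma\ne v_r}y_{r,\sigma}\Big)=\delta'_n\,\mathbb I[\operatorname{piv}(w)\text{ is a prefix of }v].$$
For empty $v$, this is $\delta'_n\mathbb I[\operatorname{piv}(w)=v]$. Also, $U_{v\sigma}-U_v=\delta'_n\mathbb I[\operatorname{piv}(w)=v\sigma]$. So some linear combination of the units equals $\delta'_n$ when the automaton accepts $\operatorname{piv}(w)$, and $-\delta'_n$ otherwise. Lemma 4.3 completes the proof. ∎

Li and Cotterell (2025) study softmax transformers with strict future masking, no positional encodings, and every operation rounded to a fixed finite set. They prove that these recognize exactly the $\mathcal R$-trivial languages.

**Corollary 4.5.** Every language recognized by a transformer in the model of Li and Cotterell, of any depth, is recognized by an exact transformer of depth $3$ with inverse-polynomial margin.

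### 4.4 Three layers are necessary

**Theorem 4.6.** The $\mathcal R$-trivial language $L=a^*b^+aa\{a,b\}^*$ is not recognized with inverse-polynomial margin by any exact transformer $T$ of depth $2$. In fact, for every such $T$ and all large odd $n$, there are $w\in L$ and $w'\notin L$ of length $n$ with $|T(w)-T(w')|\le2^{-\Omega(n)}$.

*Proof.* Let $n=2m+3$, and consider strings with Parikh vector $(m+2,m+1)$ that end in $a$.

The activation $\mathbf h_j^{(1)}$ depends only on $(x_j,w_j)$, so $\mathbf h_n^{(1)}$ is the same for all these strings. Collect the numerators and denominators of the second-layer heads at position $n$, divided by $n+1$, into a vector
$$Z(w)=\frac1{n+1}\sum_{j=0}^n g_n(x_j,w_j)\in\mathbb R^{d'}.$$
Here $d'$ is fixed, and $g_n$ is bounded independently of $n$. The denominator coordinates are also bounded away from zero. Hence $|T(w)-T(w')|=O(\|Z(w)-Z(w')\|)$.

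There are $2^m$ strings of the form $ab\,c_1\cdots c_m\,a$ with each $c_t\in\{ab,ba\}$. By the pigeonhole principle, two of them have $Z$-vectors within $O(2^{-m/d'})$ of each other. Let $t$ be the first index at which their factors differ.

Their common prefix $ab\,c_1\cdots c_{t-1}$ has Parikh vector $(t,t)$. Replace it in both strings by $a^{t-1}b^ta$. No later $x_j$ changes, so the difference of the $Z$-vectors is unchanged. One new string begins with $a^{t-1}b^taa$ and lies in $L$. The other begins with $a^{t-1}b^tab$ and does not. ∎

## 5 Precision Threshold

We now return to the rounded model. Let $N(k,p)$ be the largest $N$ such that some $p$-bit transformer of depth $k$, of any width, agrees with $L_{k+1}$ on all strings of length at most $N$.

**Theorem 5.1.** For $k\ge1$ and $p\ge2$,
$$2^{(p-2)(k-1)}\le N(k,p)<2^{(4p+6)k}.$$
The upper bound is witnessed by a single pair of strings, depending only on $k$ and $p$, that no such transformer distinguishes.

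*Proof.* See Appendices B.1 and B.2. ∎

Like the arguments of Behle et al. (2009) and Yang et al. (2025), the proof of the upper bound disables one layer at a time. Their choice of strings depends on the formula. We use blocks of geometrically decreasing length, which work for all $p$-bit transformers at once.

The lower bound on $N(k,p)$ uses large width. With $O(\log N)$ bits, constant width and two layers suffice, for the following reason.

**Lemma 5.2.** The sums $\sum_{j=0}^n f(x_j)$, for monomials $f$ of degree at most $2k$, determine the set of subsequences of $w$ of length at most $k$.

*Proof.* See Appendix B.3. ∎

**Theorem 5.3.** Every $k$-piecewise testable language is recognized on strings of length at most $N$ by a $p$-bit transformer of depth $2$, with $p=(2k+2)\log_2N+O(1)$ and width depending only on $k$ and $|\Sigma|$.

*Proof.* Use uniform attention in both layers, and take the least $s$ with $2^{-s}<(N+1)^{-2}$. Within the range of $\mathbb F$, distinct fractions with denominators at most $N+1$ then have distinct roundings.

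The first layer averages one-hot embeddings, and its position-wise function recovers $i$ and $x_i$. The second layer averages the monomials of degree at most $2k$ in $x_j$. These are integers at most $N^{2k}$, so the stated precision suffices. Its position-wise function recovers their sums, which determine the answer by Lemma 5.2. ∎

**Corollary 5.4.** Fix $k\ge2$. The least $p$ for which a $p$-bit transformer of depth $k$ recognizes $L_{k+1}$ up to length $N$ is $\Theta(\log N)$. This holds both at unrestricted width and at sufficiently large constant width.

## 6 Limitations

Our results concern expressivity, and we report no experiments. The exact constructions rely on cancellation among many heads, and their width and margin exponent depend on the language. We do not claim that training finds them, so they do not conflict with the experiments of Yang et al. Like their formal model, ours omits layer normalization.

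We collapse the $\mathcal R$-trivial languages, not all of C-RASP, and other languages may separate the depths of exact transformers. For general piecewise testable languages, we obtain depth $2$ only with arbitrary position-wise maps, and depth $3$ with ReLU networks.

## 7 Conclusion

The separation of transformer depths by the languages $L_k$ extends from constant precision to every sublogarithmic precision, at any width. It does not extend to logarithmic precision or to real-valued transformers. Once counts can pass between layers, two layers count any fixed number of blocks, and three simulate any partially ordered automaton. A depth hierarchy for real-valued transformers must therefore use languages that are not $\mathcal R$-trivial.

## A Polynomial Tests

The embedding contains the one-hot vector of $w_j\in\Gamma$, and each new quantity is written to a fresh coordinate. Define
$$y_j=\frac{(1,x_j)}{j+1}\in[0,1]^\Gamma,\qquad z_j=(y_j,u_j)\in[0,1]^m,\qquad m=2|\Sigma|+1.$$
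The coordinates of $y_j$ are the symbol frequencies in positions $0,\dots,j$, and they sum to $1$.

A *feature* is a function $z\mapsto1/(\tau+\xi\cdot z)$ with $\tau\ge1$ and $\xi\in\mathbb R_{\ge0}^m$. A *feature map* $\kappa$ is a finite vector of features.

### A.1 The first layer

**Lemma A.1.** One layer can compute, at every position $j$, any finite collection of quantities of the following forms:

- (a) a feature of $z_j$;
- (b) $g(j)/\prod_{c\in A}(j+c)$, where $A$ is a finite set of positive integers and $g$ is a polynomial of degree less than $|A|$.

*Proof.* Consider a head that gives score $\log\omega_\rho$ and value $v_\rho$ to each position holding $\rho\in\Gamma$. Its output is
$$\frac{\sum_\rho\omega_\rho v_\rho[y_j]_\rho}{\sum_\rho\omega_\rho[y_j]_\rho}.$$

For (a), split $\xi=(\xi',\xi'')$ to match $z=(y,u)$, and put $\xi''_{\texttt{<BOS>}}=0$. For each $\sigma\in\Gamma$, use a head with $\omega_\rho=\tau+\xi''_\sigma+\xi'_\rho$ and $v_\rho=1/\omega_\rho$. It outputs
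$$f_\sigma=\frac1{\tau+\xi''_\sigma+\xi'\cdot y_j}\in(0,1].$$
The desired feature is $f_{w_j}=\sum_\sigma\operatorname{ReLU}(f_\sigma+\mathbb I[w_j=\sigma]-1)$.

For (b), give $\texttt{<BOS>}$ weight $c$ and value $1/c$, and give all other symbols weight $1$ and value $0$. The output is $1/(j+c)$. By partial fractions, the desired quantity is a linear combination of such outputs. ∎

### A.2 From features to symmetric polynomials

**Lemma A.2.** Let $P(z^{(1)},\dots,z^{(r)})$ be a real polynomial that is invariant under permuting its $r$ vector arguments. There are a feature map $\kappa$ and a polynomial $\Phi$ such that, on the cube $([0,1]^m)^r$,
$$\Phi\Big(\sum_{t=1}^r\kappa(z^{(t)})\Big)=\Delta\cdot P(z^{(1)},\dots,z^{(r)})$$
for some function $\Delta\ge1$.

*Proof.* Call a function on the cube *recoverable* if, for some feature map $\kappa$, it is a quotient of two polynomials in $\sum_t\kappa(z^{(t)})$ whose denominator is positive on the whole cube. Feature maps can be concatenated, so the recoverable functions form an $\mathbb R$-algebra. It suffices to show that $P$ is recoverable, since by compactness the denominator can then be scaled to be at least $1$.

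Fix $\xi\ge0$ and let $f(X)=\prod_t(X+\xi\cdot z^{(t)})$. For $\tau\in[2r]$, the quantity
$$c_\tau=\sum_t\frac1{\tau+\xi\cdot z^{(t)}}=\frac{f'(\tau)}{f(\tau)}$$
is the sum of a feature over the $r$ arguments. The equations $f'(\tau)-c_\tau f(\tau)=0$ form a linear system $A\mathbf f=\mathbf b$ in the $r$ non-leading coefficients of $f$. The entries of $A$ and $\mathbf b$ are affine in the $c_\tau$.

The matrix $A$ has full column rank at every point of the cube. Indeed, a kernel vector is a polynomial $g$ of degree less than $r$ with $g'(\tau)=c_\tau g(\tau)$ for all $\tau\in[2r]$. Then $g'f-gf'$ has $2r$ roots and degree less than $2r$, so it is zero. Thus $g/f$ is constant, and comparing degrees gives $g=0$.

Hence $\det(A^\top A)>0$, and
$$\mathbf f=\frac{\operatorname{adj}(A^\top A)\,A^\top\mathbf b}{\det(A^\top A)}$$
has recoverable coordinates. By Newton's identities, each power sum $\sum_t(\xi\cdot z^{(t)})^l$ is recoverable.

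As $\xi$ ranges over a set with nonempty interior, the powers $(\xi\cdot z)^l$ span all forms of degree $l$. So $\sum_tg(z^{(t)})$ is recoverable for every polynomial $g$. These sums generate the invariant polynomials: symmetrizing a monomial gives a sum over pairwise distinct indices, which inclusion–exclusion expresses as a polynomial in unrestricted sums. ∎

### A.3 The second layer

**Lemma A.3.** Fix a feature map $\kappa$, integers $r\ge1$ and $D\ge0$, and finitely many polynomials $\Phi$. Write $\kappa_j=\kappa(z_j)$. For suitable $\gamma$ and $C$, one layer followed by the heads of a second layer computes $\delta_i$ as in Theorem 3.2 and, for each $\Phi$, a number $a_i$ with
$$\Big|\frac{a_i}{\delta_i}-(i+1)^D\,\mathbb E\,\Phi(\kappa_{j_1}+\dots+\kappa_{j_r})\Big|\le1$$
for all $w$ and $i$. Here $j_1,\dots,j_r$ are independent and uniform in $[0,i]$.

*Proof.* The vector $\kappa_0$ does not depend on $w$. By subtracting it from every $\kappa_j$ and translating $\Phi$, we may assume $\kappa_0=0$. Write each $\Phi(X)$ as a constant plus a linear combination of powers $(\theta\cdot X)^R$ with $R\ge1$.

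*Step 1: Moments are derivatives of an attention weight.* Fix $\theta$ and $R$, and let $g_j=\theta\cdot\kappa_j$. These numbers are uniformly bounded, and $g_0=0$. Define
$$F(\beta,t)=\frac{e^\beta}{e^\beta+\sum_{j=1}^ie^{tg_j}},\qquad Y(t)=\mathbb E\,e^{tg_{j_1}}=\frac1{(i+1)F(0,t)}.$$
By independence, $\mathbb E(g_{j_1}+\dots+g_{j_r})^R$ is the $R$-th derivative of $Y^r$ at $0$.

Let $\sum_{s=1}^{R+1}\lambda_sy^s$ be $y$ times the degree-$R$ Taylor polynomial of $y^{-r-1}$ at $y=1$. It agrees with $y^{-r}$ to order $R$ at $y=1$. Substituting $y=1/Y(t)$, which equals $1$ at $t=0$, gives
$$\mathbb E(g_{j_1}+\dots+g_{j_r})^R=\sum_{s=1}^{R+1}\lambda_s(i+1)^s\,\partial_t^R(F^s)(0,0).$$

Since $\partial_\beta F=F-F^2$, the derivative $\partial_\beta^lF$ is a polynomial in $F$ of degree exactly $l+1$ with no constant term. So $F^s$ is a fixed linear combination of $F,\partial_\beta F,\dots,\partial_\beta^{s-1}F$.

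It follows that each $(i+1)^D\,\mathbb E\,\Phi$ is a finite linear combination of $(i+1)^D$ and of terms
$$(i+1)^s\,\partial_{v_1}\cdots\partial_{v_\ell}F(0,0),\qquad \ell\ge1,\quad v_\mu\in\{(1,0),(0,1)\},\tag{1}$$
for various $\theta$. The coefficients do not depend on $w$ or $i$. Choose integers $S\ge D$ and $M\ge1$ bounding all the exponents $s$ and all the orders $\ell$, respectively.

*Step 2: Step sizes.* Let $G=2S+1$, and let $\eta\in(0,1]$ be a constant to be chosen. Define
$$\epsilon_\mu=\eta\prod_{c=(\mu-1)G+1}^{\mu G}\frac1{i+c}\quad(\mu\in[M]),\qquad \delta_i=\epsilon_1\cdots\epsilon_M.$$
This has the required form, with $\gamma=\eta^M$ and $C=MG$. For a term (1), set
$$h_\mu=\epsilon_\mu\quad(\mu<\ell),\qquad h_\ell=(i+1)^s\epsilon_\ell\cdots\epsilon_M.$$
Then $h_1\cdots h_\ell=(i+1)^s\delta_i$, and $0<h_\mu\le\eta(i+1)^{-S}$ for every $\mu$. The $\epsilon_\mu$ have disjoint sets of simple poles. So Lemma A.1(b) provides every $h_\mu$, as well as $\delta_i$ and $(i+1)^D\delta_i$.

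*Step 3: Finite differences of heads.* By the fundamental theorem of calculus,
$$\sum_{U\subseteq[\ell]}(-1)^{\ell-|U|}F\Big(\sum_{\mu\in U}h_\mu v_\mu\Big)=h_1\cdots h_\ell\int_{[0,1]^\ell}\partial_{v_1}\cdots\partial_{v_\ell}F\Big(\sum_\mu\alpha_\mu h_\mu v_\mu\Big)\,d\alpha.\tag{2}$$
Each value of $F$ on the left is the output of a second-layer head. Its query is $\sum_{\mu\in U}h_\mu v_\mu$, its key is $(\mathbb I[j=0],g_j)$, and its value is $\mathbb I[j=0]$. By Lemma A.1, all three are affine in the first-layer activations.

The derivatives of $F$ of order at most $M+1$ are bounded independently of $w,i,\beta,t$. To see this, note that $F$ is the expectation of a bounded quantity under the attention distribution. A derivative of such an expectation is a covariance with a key coordinate, which is again a polynomial in expectations of bounded quantities.

The integral in (2) therefore differs from $\partial_{v_1}\cdots\partial_{v_\ell}F(0,0)$ by $O(\eta(i+1)^{-S})$. So (2), divided by $\delta_i$, differs from (1) by $O(\eta)$. The implied constant does not depend on $w$, $i$ or $\eta$.

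Form $a_i$ by taking the linear combination from Step 1, with (2) in place of each term (1) and $(i+1)^D\delta_i$ in place of $(i+1)^D$. For small enough $\eta$, the total error is at most $1$ for every $\Phi$. ∎

### A.4 Proof of Theorem 3.2

A conjunction of polynomial tests is a polynomial test: multiply their polynomials, using disjoint groups of variables. The empty conjunction is the test $P=1$. By multilinear expansion, the indicator of a test formula is thus a linear combination of indicators of the form
$$\mathbb I[w_i=\sigma\text{ and the test }P\text{ holds at }i],\qquad\sigma\in\Gamma.\tag{3}$$
It suffices to compute $\delta_i$ times each of finitely many such indicators. Adding unused variables, assume that all the tests have the same $r$, and let $D_0$ bound their degrees.

For each test $P$, there is a polynomial $\tilde P$ with
$$\tilde P(z_{j_1},\dots,z_{j_r})=\frac{P\big((x_{j_1},u_{j_1}),\dots,(x_{j_r},u_{j_r})\big)}{\prod_t(j_t+1)^{D_0}},$$
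because $z_j$ contains $1/(j+1)$, $x_j/(j+1)$ and $u_j$. Let $P^*$ be the sum of $\tilde P^2$ over all permutations of its arguments. Apply Lemma A.2 to $P^*$ to obtain $\Phi$, and concatenate the feature maps of all the tests.

The value $\Phi(\kappa_{j_1}+\dots+\kappa_{j_r})$ is always nonnegative. If the test fails at $i$, it is zero for every tuple in $[0,i]^r$. If the test holds, $P$ is a nonzero integer on some tuple, and there the value is at least $(i+1)^{-2rD_0}$. So, with $D=2rD_0+r$, the quantity $(i+1)^D\,\mathbb E\,\Phi$ is $0$ in the first case and at least $1$ in the second.

Apply Lemma A.3 to the polynomials $3\Phi$. We get $a_i\le\delta_i$ if the test fails, and $a_i\ge2\delta_i$ if it holds. Let $H$ be a constant upper bound on $|a_i|$, and put $a_i'=a_i-H\,\mathbb I[w_i\ne\sigma]$. Then
$$\operatorname{ReLU}(a'_i-\delta_i)-\operatorname{ReLU}(a'_i-2\delta_i)$$
is exactly $\delta_i$ times (3). The feed-forward network of the second layer computes the required linear combinations of these differences. ∎

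## B Precision Threshold

### B.1 Proof of Theorem 5.1 (upper bound)

Let $B=4^p$. For a layer index $\ell$ and a function $\chi\colon\mathbb F^d\to[-B,B]$ with integer values, put
$$S_\chi(i)=\sum_{j=0}^i\chi(\mathbf h^{(\ell)}_j).$$

We first observe that $\mathbf h_i^{(\ell+1)}$ is determined by $\mathbf h_i^{(\ell)}$ and the signs of all the $S_\chi(i)$, where a sign is negative, zero or positive. Fix $\mathbf h_i^{(\ell)}$. A coordinate of a head output is the rounding of $\sum_j\alpha_j/\sum_j\beta_j$. Here $\alpha_j$ and $\beta_j\ge0$ are integers of magnitude at most $2^{p-1}$, determined by $\mathbf h_j^{(\ell)}$. The sign of $\sum_j\beta_j$ shows whether the denominator vanishes. If it does not, the sign of $\sum_j(2^s\alpha_j-m\beta_j)$ compares the quotient with $m2^{-s}\in\mathbb F$. If it does, the sign of $\sum_j(2^sv_j-m)$ does the same for the average of the values $v_j$. All these summands are integers of magnitude at most $B$.

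Now define
$$n_r=(10B)^k(4B)^{k-r},\qquad t_{\ell,r}=2^r(5B)^\ell\qquad(r\in[k],\ 0\le\ell<k),$$
and note that $t_{\ell,r}\le n_r/5$. Let $\lambda=a^{n_1}b^{n_2}\cdots$ have $k$ blocks. Let $\sigma$ be its last symbol and $\bar\sigma$ the other symbol. Set
$$w=\lambda\,\sigma\bar\sigma\bar\sigma\in L_{k+1},\qquad w'=\lambda\,\bar\sigma\sigma\bar\sigma\notin L_{k+1}.$$
Their length is at most $2n_1<(40B^2)^k<2^{(4p+6)k}$. By future masking, their activations agree on $\lambda$.

**Claim.** For $0\le\ell<k$:

1. In block $r$ of $\lambda$, the activation $\mathbf h^{(\ell)}$ is constant after the first $t_{\ell,r}$ positions.
2. After the first $t_{\ell,\ell+1}$ positions of block $\ell+1$, through the ends of $w$ and $w'$, the activation $\mathbf h^{(\ell)}$ is a function $G_\ell$ of the current symbol. The function is the same for both strings.

The claim is clear for $\ell=0$. Assume it for some $\ell\le k-2$. The ranges of positions for $\ell+1$ lie inside those for $\ell$. By the observation above, it suffices to show that each $S_\chi$ has constant sign on each new range, with the same sign in both strings.

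Fix $\chi$, and let $c_r$ be its value on the constant activation of block $r$.

*Case 1: $c_1=\dots=c_{\ell+2}=0$.* Blocks $\ell+1$ and $\ell+2$ carry different symbols, so $\chi\circ G_\ell=0$. Hence every $c_r$ is zero. So $S_\chi$ itself is constant on each range, with the same value in both strings.

*Case 2: the least $r$ with $c_r\ne0$ satisfies $r\le\ell+2$.* In earlier blocks, $S_\chi$ is constant on the required ranges. At the $y$-th position of block $r$,
$$|S_\chi-c_ry|\le B+2B\sum_{r'\le r}t_{\ell,r'}\le B+4Bt_{\ell,r}\le t_{\ell+1,r}.$$
As $|c_r|\ge1$, the sum has the sign of $c_r$ once $y>t_{\ell+1,r}$.

At most $n_r/(3B)+3$ positions follow block $r$. At any of them, in either string,
$$|S_\chi-c_rn_r|\le \frac{n_r}5+\frac{n_r}3+3B<n_r,$$
using $n_r\ge10B$. So the sign never changes again. This proves the claim.

By part 2 with $\ell=k-1$, the two strings have the same multiset of activations $\mathbf h^{(k-1)}$, and the same one at the last position. Hence $T(w)=T(w')$. ∎

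### B.2 Proof of Theorem 5.1 (lower bound)

Take $s=0$ and $B=2^{p-2}$, and use one uniform head per layer. Each coordinate of its output is negative exactly when the sum of the corresponding values is negative.

We maintain that after layer $\ell$, position $i$ stores its symbol and a one-hot encoding of $\min(i,B^\ell)$. For $\ell=0$, this only requires distinguishing $\texttt{<BOS>}$ from the other symbols.

For the inductive step, write each $\theta\in[B^{\ell+1}]$ as $\sum_{0\le j<B^\ell}g_j$ with integers $0\le g_j\le B$, and let $g_j=0$ for $j\ge B^\ell$. Use a coordinate with values $\mathbb I[j\ge1]-g_j$. At any position $i\ge B^\ell$, these sum to $i-\theta$. So such a position learns whether $i\ge\theta$ for every $\theta$. Earlier positions already know their index.

On strings of length at most $B^{k-1}$, every position therefore knows its index after $k-1$ layers. The last layer uses a coordinate with values $-\mathbb I[j=t\text{ and }w_j=\sigma]$ for each $t\in[B^{k-1}]$ and $\sigma\in\Sigma$. This reveals the whole string to the final position-wise function. ∎

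### B.3 Proof of Lemma 5.2

Suppose that $w$ and $w'$ have the same sums. The monomial $1$ shows that they have the same length $n$. Let $v=\sigma_1\cdots\sigma_l$, with $l\le k$, not be a subsequence of $w$. By symmetry, it suffices to show that $v$ is not a subsequence of $w'$.

Match $v$ greedily in $w$, and cut $[0,n]$ just before each matched position. This gives consecutive nonempty intervals $I_1,\dots,I_{l'}$ with $l'\le l$, and $[x_j]_{\sigma_t}$ equals a constant $c_t$ on $I_t$. Define
$$J_t=\{j\in[0,n]:[x_j]_{\sigma_t}=c_t\},$$
and define $J'_t$ in the same way from $w'$, using the same $c_t$. These sets are intervals because counts never decrease. The $J_t$ cover $[0,n]$. Each has the same right endpoint as $I_t$, so these endpoints increase with $t$.

For $U\subseteq[l']$, let
$$f_U(x)=\prod_{t\in U}\big([x]_{\sigma_t}-c_t\big)^2.$$
The intervals indexed by $U$ cover $[0,n]$ exactly when $\sum_jf_U(x_j)=0$. So the same sets $U$ give covers for both strings. Fix a minimal such $U$.

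In either string, each interval of this cover has *private* points, which lie in no other interval of the cover. For index $t$, they are exactly the $j$ with $f_{U\setminus\{t\}}(x_j)>0$. Their weighted mean
$$\mu_t=\frac{\sum_j j\,f_{U\setminus\{t\}}(x_j)}{\sum_jf_{U\setminus\{t\}}(x_j)}$$
is the same for both strings, since $j$ is the sum of the coordinates of $x_j$.

In a minimal cover, no interval contains another. So if one interval ends before another, all its private points precede those of the other. Thus $\mu_t$ increases with $t\in U$, and the intervals $J'_t$, for $t\in U$, also appear from left to right in the order of $t$.

We can therefore split $[0,n]$ into consecutive intervals $I'_1,\dots,I'_l$, with $I'_t\subseteq J'_t$ for $t\in U$ and $I'_t$ empty otherwise.

Suppose that positions $j_1<\dots<j_l$ spell $v$ in $w'$, and put $j_0=0$. We show by induction that $j_t$ lies beyond $I'_1\cup\dots\cup I'_t$. Both $j_t-1$ and $j_t$ are at least $j_{t-1}$, so both lie beyond the first $t-1$ intervals. If $j_t$ were in $I'_t$, then $j_t-1$ would be too. This is impossible, because the count of $\sigma_t$ differs at these two positions. For $t=l$ we obtain $j_l>n$, a contradiction. ∎
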